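# The Dynamic Lot Size Problem with a Parametric Minimum Order Quantity

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the single item lot sizing model of Okhrin and Richter, a minimum order quantity takes over the role of the setup cost. We ask how often the optimal production periods change when this quantity is varied. For $T$ periods and time-dependent holding costs the worst case is $T^{(1/4+o(1))\log_2T}$ changes, whereas unit holding costs allow only $O(T^5)$. The upper bound follows from a theorem on parametric shortest paths in arbitrary acyclic graphs, which lowers the constant in the exponent of Gusfield's bound from $1$ to $1/4$. Our lot sizing instances show that $1/4$ is best possible. We also consider choosing the minimum order quantity whose plan is cheapest once a constant setup cost is charged. This can be done within a factor $1+\varepsilon$ in polynomial time with exponent $O(\log(1/\varepsilon))$, and under the Exponential Time Hypothesis this order of the exponent is optimal.

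**Keywords:** lot sizing problem, minimum order quantity, stability, parametric shortest paths

## 1 Introduction

Okhrin and Richter (2010) study a planner who ignores setup costs, prescribes a minimum order quantity (MOQ) $L$, and minimises inventory. They take $L$ as given. A quantity that stands in for a cost has to be chosen, however, so it is natural to ask how the optimal plan responds to it.

For a constant setup cost the answer is simple. The optimal cost is the minimum of at most $T$ linear functions, one for each number of orders. Hence $T$ plans cover all setup costs, and a higher setup cost never leads to more orders.

We show that the MOQ behaves differently. With time-dependent holding costs, the optimal number of orders can go up and down superpolynomially often as $L$ increases. The worst-case number of sets of production periods needed to cover all values of $L$ is
$$T^{(1/4+o(1))\log T},$$
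where logarithms are to base 2 throughout. To obtain the constant we also determine it for the parametric shortest path problem in acyclic graphs.

Section 2 discusses earlier work and Section 3 states the questions. Section 4 reduces the model to shortest paths. Sections 5 and 6 give the upper and the lower bound. Section 7 treats the choice of the MOQ, and Section 8 concludes. The proofs are collected in the Appendix.

## 2 Literature Overview

For a fixed MOQ, Anderson and Cheah (1993) described the structure of optimal plans, and Okhrin and Richter (2010) assembled these plans from explicit solutions of sub-problems. Recent algorithms for a fixed MOQ or discount threshold are due to Mehiri et al. (2026) and Papadopoulos (2026). Stability with respect to the setup cost was analysed by Richter (1987) and by van Hoesel and Wagelmans (1991, 2000). We know of no such analysis for the MOQ.

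In an acyclic graph with $n$ vertices and weights affine in one parameter, the shortest path length has at most $n^{\log n+O(1)}$ linear pieces (Gusfield, 1980). Carstensen (1983) and Mulmuley and Shah (2001) constructed graphs with $n^{\Omega(\log n)}$ pieces, and Gajjar and Radhakrishnan (2019) made them planar. These bounds, also reported in the survey of Nemesch et al. (2025), leave the constant in the exponent undetermined.

Our lower bound adopts the idea of Carstensen and of Mulmuley and Shah that each level of a recursion reads one more digit of the parameter. The Mulmuley–Shah recursion uses three copies of the previous level, while ours uses two. Gajjar and Radhakrishnan obtained the corresponding count for alternation-free path sequences, a relaxation that need not be realisable by weights.

The upper bound combines Gusfield's halving argument with random hitting sets (Ullman and Yannakakis, 1991) and the alphabetic trees of Gilbert and Moore (1959). Section 7 uses a path exchange of the kind found in Aggarwal et al. (1994), and the encoding of truth assignments by residues of Stockmeyer and Meyer (1973).

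## 3 Problem Formulation

Let $T\ge2$, and let the demands $d_j\ge0$ and holding costs $h_j\ge1$ be integers. Put $D_j=d_1+\dots+d_j$ and $D_0=0$. For an integer $1\le L\le D_T$ consider
$$
\begin{aligned}
C(L)=\min\ &\sum_{j=1}^T h_jI_j\\
&I_j=I_{j-1}+X_j-d_j\ge0,\qquad I_0=I_T=0,\\
&X_j=0\ \text{ or }\ X_j\ge L,\qquad j=1,\dots,T.
\end{aligned}\tag{1}
$$
Here $X_j$ is the production quantity and $I_j$ the inventory. For $h_j=1$ this is model (6) of Okhrin and Richter; time-dependent $h_j$ occur in their general formulation. The function $C$ is non-decreasing.

**Definition.** An interval of integers is a *stability interval* if one and the same set of production periods belongs to an optimal plan for every $L$ in it. The *stability number* of an instance is the least number of stability intervals that cover $1,\dots,D_T$. Its maximum over all instances with $T$ periods is denoted by $\Phi(T)$.

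Let $N(L)$ be the least number of orders in an optimal plan of (1). If each order in fact costs an integer amount $s\ge0$, then prescribing $L$ costs
$$Z(L)=C(L)+sN(L).$$
The *calibration problem* is to minimise $Z(L)$ over the integers $1\le L\le D_T$.

## 4 Levels and Sub-Problems

The *levels* of a plan are the values of its cumulative production $P_j=X_1+\dots+X_j$, including $P_0=0$. A set $S\subset[0,D_T]$ containing $0$ and $D_T$ is *admissible* if its elements are at least $L$ apart. It defines the feasible plan
$$P_j=\min\{y\in S: y\ge D_j\},$$
which has at most $|S|-1$ orders. The holding cost of this plan is the sum, over consecutive elements $y<y'$ of $S$, of
$$\operatorname{hold}(y,y')=\sum_{j:\ y<D_j\le y'}h_j(y'-D_j).\tag{2}$$

The *sub-problem graph* has vertices $0,\dots,T$. For $i<t$ with $D_t=D_i$ it has an arc $(i,t)$ without production. For $D_t-D_i\ge L$ it has an arc $(i,t)$ that serves periods $i+1,\dots,t$ by the plan of the set
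$$\{D_i,\ D_i+L,\ \dots,\ D_i+(k-1)L,\ D_t\},\qquad k=\min\{T,\lfloor (D_t-D_i)/L\rfloor\}.\tag{3}$$
This is a variant of the critical solution of Okhrin and Richter.

**Definition.** The numbers $(D_t-D_i)/k$ with $i<t$ and $1\le k\le T+1$ divide the half-line $L>0$ into $O(T^3)$ points and open intervals, called *cells*.

The next theorem restates the known structure in the form we need.

**Theorem 1 (optimal plans).**

a) Every optimal plan is the plan of its own set of levels. Each level has the form $D_i+kL$ with an integer $0\le k\le T$, and so is an integer.

b) Every path from $0$ to $T$ in the sub-problem graph gives a feasible plan, and every optimal plan arises in this way.

c) On a cell, the arcs and their production periods are fixed and their holding costs are affine in $L$. The slope of a path is an integer between $0$ and $T\sum_jh_j$.

## 5 Upper Bound

Within a cell, varying the MOQ is therefore a parametric shortest path problem. The following bound uses no property of lot sizing.

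**Theorem 2 (parametric shortest paths).** Let an acyclic graph have $n$ vertices, no parallel arcs, and arc weights affine in one real parameter. The length of a shortest path between two given vertices has $p$ linear pieces, where
$$\log p\le\tfrac14\log^2n+O(\log^{3/2}n\,\log\log n).$$

Gusfield halves the number of arcs of a path and pays a factor of about $n$ for the middle vertex. We split only at randomly sampled vertices, and we reduce the number of arcs and the range of available vertices together. A branch of the recursion with $t$ splits then pays only about $n/2^t$ per split. The product $(n/2^t)^t$ is largest at $t=\frac12\log n$.

**Theorem 3 (upper bound).** The stability number is at most
$$O(T^3)\cdot\min\Big\{T^{(1/4+o(1))\log T},\ T\sum_jh_j\Big\}.$$
The calibration problem can be solved within this bound times a polynomial in the input length. In particular, for unit holding costs the stability number is $O(T^5)$ and calibration takes polynomial time.

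## 6 Lower Bound

We first construct an integer minimisation problem that computes a residue of its parameter, and then realise it in model (1).

**Definition.** A *chain function* of length $\ell$ and width $w$ is a function
$$F(x;\lambda)=\sum_{e=1}^{\ell}\big(\varphi_e(x_e)+\lambda\gamma_ex_e\big)-\sum_{e=1}^{\ell-1}\beta_ex_ex_{e+1},\qquad x\in\{0,\dots,w\}^\ell,$$
where all $\varphi_e(\cdot)$, $\gamma_e$ and $\beta_e$ are integers and $\beta_e\ge1$. Its *size* is the largest absolute value of these integers.

In the next two theorems $m\ge2$ and $2\le q\le n$ are integers, $A$ is any subset of $\{0,\dots,q-1\}$, and $R=n^{m-1}$.

**Theorem 4 (counter).** There is a chain function of length $2^{m+1}$, width $mn$ and size $n^{O(m^2)}$ that has a unique minimiser for every integer $0\le\lambda<R$. The first coordinate of this minimiser is $1$ if $\lambda\bmod q\in A$, and $0$ otherwise.

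Each step of the construction appends a mirror image of the chain, shifted by the next digit of $\lambda$. After three steps, with digits $r_1,r_2,r_3$, the minimisers are the translates of
$$(0,\ r_1,\ r_1+r_2,\ r_2,\ r_2+r_3,\ r_1+r_2+r_3,\ r_1+r_3,\ r_3).$$

In the lot sizing instance each variable is represented by three levels. The lot between the first two has size exactly $L$ and produces the term $\lambda\gamma_ex_e$. The lot that leads to the next variable produces the term $-\beta_ex_ex_{e+1}$.

**Theorem 5 (prescribed numbers of orders).** There is an absolute integer constant $c$ with the following property. For every integer $G\ge n^{cm^2}$ there is an instance with $T=6\cdot2^m(mn+1)+2$ periods such that, for every integer $0\le\lambda<R$, each optimal plan for $L=G+\lambda$ has

a) $6\cdot2^m+2$ orders if $\lambda\bmod q\in A$;

b) $6\cdot2^m+1$ orders otherwise.

Its demands and holding costs are positive integers of at most $G^4$, computable in time polynomial in $T$ and $\log G$.

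For $q=2$ and $A=\{1\}$, every unit increase of $L$ in this range changes the number of orders. This gives the main result.

**Theorem 6 (sharp exponent).** $\Phi(T)=T^{(1/4+o(1))\log T}$, and the lower bound is attained by data with $O(\log^3T)$ binary digits. The constant $1/4$ in Theorem 2 is best possible.

By Theorem 1a, a period with holding cost $h_j$ is equivalent to a period with unit holding cost followed by $h_j-1$ such periods without demand. Theorem 6 therefore also describes the unit cost model if $T$ bounds the number of periods with positive demand instead of the horizon.

## 7 Choosing the Minimum Order Quantity

By Theorem 6, calibration cannot be done in polynomial time by listing stability intervals. However, the number of orders is determined up to a factor $1+O(1/k)$ by optimal stretches of $k$ lots, and such stretches change only $T^{O(\log k)}$ times.

**Theorem 7 (approximation scheme).** For $0<\varepsilon\le1/2$, an MOQ $L'$ with $Z(L')\le(1+\varepsilon)\min_LZ(L)$ can be found in time $T^{O(\log(1/\varepsilon))}$ times a polynomial in the input length.

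The Exponential Time Hypothesis (Impagliazzo and Paturi, 2001) states that for some $\theta>0$ no deterministic algorithm decides 3-SAT with $v$ variables in time $O(2^{\theta v})$.

**Theorem 8 (optimality of the scheme).** Under this hypothesis there is a constant $c'>0$ such that, for every sufficiently small fixed $\varepsilon$, no deterministic algorithm achieves the factor $1+\varepsilon$ on all inputs of length $b$ in time $O(b^{c'\log(1/\varepsilon)})$.

In particular, the hypothesis excludes exact calibration in polynomial time when holding costs depend on time.

## 8 Conclusions

With time-dependent holding costs, varying a constant setup cost requires at most $T$ plans, while varying the MOQ requires $T^{(1/4+o(1))\log T}$ in the worst case. Up to lower order terms in the exponent, this model is thus as unstable as any parametric shortest path problem on an acyclic graph with equally many vertices. A nearly best MOQ can nevertheless be found in polynomial time. For unit holding costs we have proved only the upper bound $O(T^5)$ in terms of the horizon, and the true order remains open.

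## Appendix

**Proof of Theorem 1.**

a) The plan defined by the levels of a feasible plan has no larger $P_j$ in any period. Since $h_j>0$, an optimal plan coincides with it. A positive level that is neither a cumulative demand nor exactly $L$ above its predecessor could be lowered slightly, which would reduce the cost. As there are at most $T$ positive levels, each level has the stated form.

b) The union of the sets (3) along a path is admissible. Conversely, let $i<t$ be consecutive periods with zero inventory in an optimal plan, with $D_i<D_t$. By a), no level strictly between $D_i$ and $D_t$ is a cumulative demand. These levels are therefore $D_i+L,\dots,D_i+(k'-1)L$, where $k'\le T$ and $k'L\le D_t-D_i$. They all belong to the set (3). The plan of (3) thus has no larger inventories, and by optimality it has the same ones.

c) On a cell, the sign of $D_t-D_i-kL$ is constant for all $i,t$ and $|k|\le T+1$. These signs determine the arcs and the element of (3) that serves each period. Every element of (3) is affine in $L$ with an integer slope in $[0,T]$. □

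**Proof of Theorem 2.**

For a family $\mathcal C$ of paths, let $p(\mathcal C)$ be the number of pieces of the lower envelope of their lengths. Envelopes are concave, so a line contributes at most one piece. Hence the union of two families has at most $p(\mathcal C)+p(\mathcal C')$ pieces. So does the family of all their concatenations at a common end vertex, whose envelope is the sum of the two envelopes.

Splitting at a middle vertex gives Gusfield's bound for paths between two given vertices:
$$p(\text{all paths with at most }k\text{ arcs})\le(2n)^{\lceil\log k\rceil}.\tag{4}$$
In particular $\log p=O(\Lambda^2)$, where $\Lambda=\log n$. Fix one *reference path* for each of the $p$ pieces. Number the vertices $1,\dots,n$ in topological order, and assume that $n$ is large.

*Sampling.* Put
$$\kappa=\lceil\sqrt\Lambda\rceil,\qquad K=2^\kappa,\qquad J=\lceil(\Lambda+2)/\kappa\rceil,$$
$$M=K\lceil\ln(4pnJ)\rceil,\qquad \Delta=\lfloor\log M\rfloor+3.$$
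Then $J=O(\sqrt\Lambda)$ and $0\le\Delta-\kappa=O(\log\Lambda)$. Let $H_0$ contain all vertices, and let $H_{j+1}$ keep each vertex of $H_j$ independently with probability $1/K$. We require:

(i) $H_J$ is empty.

(ii) For $j<J$, any $M$ successive vertices of $H_j$ on a reference path include a vertex of $H_{j+1}$.

(iii) For $j<J$ and $a<b$, at most $6(b-a)K^{-j}+3\Lambda$ vertices of $H_j$ lie strictly between $a$ and $b$.

Property (i) fails with probability at most $nK^{-J}\le1/4$, and (ii) with probability at most $pnJe^{-M/K}\le1/4$. The Chernoff bound $\Pr(X\ge u)\le2^{-u}$, valid for $u\ge6\,\mathbb EX$, shows that (iii) fails with probability at most $Jn^2n^{-3}\le1/4$. We can therefore fix sets with all three properties.

*Families of paths.* Let $\mathcal C_0(a,b)$ consist of the arc $(a,b)$, if it exists. A path from $a$ to $b$ belongs to $\mathcal C_{j+1}(a,b)$ if it can be split recursively at vertices of $H_j$, along a binary tree of height at most $\Delta$, so that each leaf of depth $d$ belongs to some $\mathcal C_j(u,v)$ with
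$$v-u\le2^{3-d}(b-a).\tag{5}$$

We claim that a subpath of a reference path without inner vertices in $H_j$ belongs to $\mathcal C_j$. This is clear for $j=0$. Take a subpath from $a$ to $b$ without inner vertices in $H_{j+1}$, and cut it at its inner vertices in $H_j$. By (ii) there are at most $M$ parts, and by induction they belong to $\mathcal C_j$.

Give the part from $u$ to $v$ the weight
$$\pi=\frac12\Big(\frac{v-u}{b-a}+\frac1M\Big).$$
The weights sum to at most $1$. Place consecutive intervals of these lengths in $[0,1)$. Bisect $[0,1)$ repeatedly until their midpoints are separated, and omit bisections that separate nothing. A half-open dyadic interval of length at most $\pi/2$ that contains the midpoint of a part contains no other midpoint. That part therefore has depth $d\le\log(1/\pi)+2$. This implies both $d\le\Delta$ and (5), and proves the claim.

By (i), all reference paths belong to $\mathcal C_J$. Its envelope is thus the envelope of all paths between the two given vertices.

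*Counting.* Let $f_j(x)$ be the maximum of $p(\mathcal C_j(a,b))$ over $b-a\le x$, or $0$ if there is no such pair. Then $f_0\le1$ and $p\le f_J(n)$.

Fix $a,b$ with $b-a\le x$. The family allowed at a tree node of depth $d$ with given ends is the union of at most one leaf family and, for each splitting vertex, the concatenations of two families of depth $d+1$. By (iii), twice the number of splitting vertices is at most $W_j(x)=12xK^{-j}+6\Lambda$. Induction from depth $\Delta$ to the root gives
$$f_{j+1}(x)\le\sum_{d=0}^{\Delta}W_j(x)^d\,f_j\big(x\min\{1,2^{3-d}\}\big).$$
Iterating, we obtain depths $t_0,\dots,t_{J-1}\in[0,\Delta]$ and numbers $x_j$ with
$$p\le(\Delta+1)^J\prod_{j<J}W_j(x_j)^{t_j},\qquad \log x_j\le\Lambda+3J-\sum_{i>j}t_i.$$

Let $t=\sum_jt_j\le J\Delta=O(\Lambda)$. Since $\sum_{i\le j}t_i\le(j+1)\Delta$, we have
$$\log(x_jK^{-j})\le\Lambda-t+E,\qquad E=3J+\kappa+J(\Delta-\kappa)=O(\sqrt\Lambda\log\Lambda).$$
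Therefore
$$\log p\le t\max\{0,\Lambda+E-t\}+O(\Lambda\log\Lambda)\le\tfrac14(\Lambda+E)^2+O(\Lambda\log\Lambda).\qquad\square$$

**Proof of Theorem 3.**

Weight each arc by $T+1$ times its holding cost plus its number of orders. For integer $L$, a shortest path then gives an optimal plan with $N(L)$ orders. On a cell, the number of pieces of the envelope is bounded by Theorem 2. It is also bounded by the number of possible slopes in Theorem 1c.

The integers of one piece within one cell form a stability interval. On it $N$ is constant and $C$ is non-decreasing, so $Z$ is least at its smallest integer. The method of Eisner and Severance (1976) finds an envelope with $p$ pieces by $O(p)$ shortest path computations. This gives the running time. □

**Proof of Theorem 4.**

Put $w=mn$, $a_j=qn^{m-1-j}$ for $0\le j<m$, and $a_m=1$. Let $f_j=\lambda\bmod a_j$ and $r_j=\lfloor f_{j-1}/a_j\rfloor$. Then
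$$f_0=\lambda,\qquad f_j=f_{j-1}-a_jr_j,\qquad 0\le r_j<n,\qquad r_m=\lambda\bmod q.$$
A *translate* of a vector is obtained by adding one integer to all its coordinates.

For $j=0,\dots,m$ we construct a chain function $F_j$ of length $2^j$ and an integer vector $b^j$ that does not depend on $\lambda$. They will satisfy:

(i) The minimisers of $F_j(\cdot;\lambda)$ are exactly the translates, within the box, of a vector $\xi^j(\lambda)$ with first entry $0$ and all entries in $[0,j(n-1)]$.

(ii) $\sum_eb^j_e=0$, $\ \sum_e|b^j_e|\le2(a_1+\dots+a_j)\le2a_0$, and $\lambda+b^j\cdot\xi^j=f_j$.

Start with $F_0=0$ and $\xi^0=b^0=0$. For step $j$ write $\ell=2^{j-1}$, $\xi=\xi^{j-1}$ and $b=b^{j-1}$. Use the variables $x_1,\dots,x_\ell,x'_\ell,\dots,x'_1$ in this order, and put $\rho=x'_\ell-x_\ell$. With $M=11a_0w^2$ define
$$Q=a_j\rho^2+(a_j-1-2\lambda)\rho-\sum_eb_e\big(x_e'^2-x_e^2\big),$$
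$$F_j=M\big(F_{j-1}(x)+F_{j-1}(x')\big)+Q.$$
The only mixed term of $Q$ is $-2a_jx_\ell x'_\ell$, so $F_j$ is a chain function.

On the box, $|Q|\le5a_0w^2<M/2$. Since $F_{j-1}$ is integer-valued, both $x$ and $x'$ are translates of $\xi$ at every minimiser. For such a pair $x'_e=x_e+\rho$ for all $e$, and $\sum_eb_e=0$ gives $\sum_eb_e(x_e'^2-x_e^2)=2\rho\,b\cdot\xi$. By (ii),
$$Q=a_j\rho^2+(a_j-1-2f_{j-1})\rho.$$
Raising $\rho$ by one changes this value by $2\big(a_j(\rho+1)-f_{j-1}\big)-1$. The change is negative for $\rho<r_j$ and positive for $\rho\ge r_j$.

Thus (i) holds with $\xi^j$ equal to $\xi$ followed by the reversal of $\xi+r_j$. For (ii), extend $b$ by zeros, add $a_j$ at $x_\ell$, and subtract $a_j$ at $x'_\ell$.

One more doubling tests membership in $A$. Let $\psi(0)=0$, and let $\psi(y+1)-\psi(y)$ be $-1$ for $y\in A$ and $1$ otherwise. With $\ell=2^m$ and $\rho$ as before, put
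$$F=M\big(F_m(x)+x_1+F_m(x')\big)+\psi(x'_\ell)-\psi(x_\ell)+2\rho(\rho-1).$$
The terms outside the bracket sum to at most $5w^2$ in absolute value. Hence a minimiser has $x=\xi^m$ and $x'=\xi^m+\rho$, with $\rho=x'_1\ge0$ and $x_\ell=r_m$. Both $\rho=0$ and $\rho=1$ fit in the box.

The terms outside the bracket equal $0$ for $\rho=0$ and are positive for $\rho\ge2$. For $\rho=1$ they equal $-1$ if $r_m\in A$ and $1$ otherwise. Reversing the order of the variables, so that $x'_1$ comes first, gives the required function. Each of the $m+1$ steps multiplies the size bound by $n^{O(m)}$. □

**Proof of Theorem 5.**

Take $F$ from Theorem 4, with length $\ell=2^{m+1}$, width $w$ and size $B$. Put $\beta_\ell=1$ and
$$\sigma=B+2,\qquad\eta=\sigma R,\qquad\delta=4R\eta.$$
In this proof $O(\cdot)$ hides factors bounded by a fixed power of $\ell wRB=n^{O(m^2)}$. They do not depend on $G$, so a large enough absolute $c$ justifies every comparison with $G$ below.

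*The instance.* Variable $e$ owns the three *columns* $3e-2,\,3e-1,\,3e$, with the parameters in Table 1.

| column $i$ | $o_i$ | $\omega_i$ | $\alpha_i$ |
|---|---|---|---|
| $3e-2$ | $0$ | $\delta(\sigma-\gamma_e)$ | $\sigma-\gamma_e-\eta/\delta$ |
| $3e-1$ | $2R$ | $\delta\sigma$ | $\sigma$ |
| $3e$ | $(w+1)\delta$ | $\beta_e$ | $(\beta_e+\eta)/\delta$ |

Table 1: Parameters of the columns of variable $e$

Note that $\omega_i\ge1$ and $\alpha_i\ge1/\delta$. Let $c_1=2G+2R-\delta$ and $c_{i+1}=c_i+G+o_i$. The periods are, in order:

- a first period with cumulative demand $1$;
- periods $(i,p)$ with cumulative demand $c_i+p\delta$, for $1\le i\le3\ell$ and $0\le p\le w$;
- a last period with cumulative demand $D_T=c_{3\ell+1}$.

Put $\Omega_0=0$ and $\Omega_i(p)=\omega_ip+E_i(p)/G$, where $E_{3e-2}=E_{3e-1}=0$ and
$$E_{3e}(p)=-\delta\big[\varphi_e(p)-\varphi_e(0)+2R\sigma p+\beta_ep(w+1-p)\big].$$
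The holding costs are $G^{-2}$ in the first period, $1$ in the last, and
$$h(i,0)=\alpha_iG-\Omega_{i-1}(w),\qquad h(i,p)=\Omega_i(p)-\Omega_i(p-1)\quad(p\ge1).$$
They are positive, and $h(i,0)\ge G/(2\delta)$. Multiplying them by $\delta G^2$ gives integers of at most $G^4$ and does not change the optimal plans. We work with the unscaled costs.

*The cost of a plan.* Let $y_i=c_i+z_i$ be the least level that is at least $c_i$; thus $z_{3\ell+1}=0$. Call a plan *regular* if there is an $x\in\{0,\dots,w\}^\ell$ with
$$(z_{3e-2},z_{3e-1},z_{3e})=(\delta x_e,\ \delta x_e+\lambda,\ \delta x_e)\quad\text{for all }e.$$
For every $x$, these levels together with $0$ and $D_T$ form an admissible set of cost $O(G)$.

An optimal plan has inventory $z_i$ in period $(i,0)$, so its $z_i$ are integers of order $O(1)$. Consequently $y_{i+1}-y_i=G+O(1)<2L$, and no level lies strictly between $y_i$ and $y_{i+1}$.

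Put $k_i=\min\{w,\lfloor z_i/\delta\rfloor\}$. Period $(i,p)$ is served by $y_i$ if $p\le k_i$ and by $y_{i+1}$ otherwise. Apart from a term that does not depend on the plan, column $i$ therefore costs
$$h(i,0)z_i+\Omega_i(w)z_{i+1}-\Omega_i(k_i)(y_{i+1}-y_i).$$
The first period costs $O(1/G)$. Up to a common constant, the cost of an optimal or regular plan is thus
$$G\sum_i(\alpha_iz_i-\omega_ik_i)-\sum_i\big[\omega_ik_i(o_i+z_{i+1}-z_i)+E_i(k_i)\big]+O(1/G).\tag{6}$$

*Optimal plans are regular.* Consider one variable $e$, index its columns by $1,2,3$, and put $\rho_i=z_i-\delta k_i\ge0$. These columns contribute to the first sum in (6) the amount
$$\Psi=\alpha_1\rho_1+\sigma\rho_2+\frac{\beta_e}{\delta}\rho_3+\frac{\eta}{\delta}(z_3-\delta k_1).$$
The MOQ requires $z_2\ge z_1+\lambda$ and $z_3\ge z_2+\lambda-2R$. In particular $k_2\ge k_1$.

If $k_2>k_1$, then $z_3-\delta k_1\ge\delta-2R$. Hence $\Psi\ge\eta-\frac12>\sigma\lambda$.

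If $k_2=k_1$, then $\rho_2\ge\rho_1+\lambda$. The first two terms of $\Psi$ sum to at least $\sigma\lambda$, with equality only for $\rho_1=0$ and $\rho_2=\lambda$. The last two terms vanish for $z_3=\delta k_1$ and have a positive sum for $z_3>\delta k_1$. For $z_3<\delta k_1$ we have $z_3\ge\delta k_1-2R$ and $\rho_3\ge\delta-2R$, so their sum is at least $1-\frac1{2\eta}-\frac12>0$.

Thus $\Psi\ge\sigma\lambda$, with equality exactly for regular triples. As $\delta\Psi$ is an integer, an irregular triple adds at least $G/\delta$ to the first term of (6). The other terms are $O(1)$, so optimal plans are regular.

*The number of orders.* For a regular plan, with $x_{\ell+1}=0$, variable $e$ contributes to the second term of (6), including its minus sign,
$$-\delta(\sigma-\gamma_e)x_e\lambda-\delta\sigma x_e(2R-\lambda)-\delta\beta_ex_e(w+1+x_{e+1}-x_e)-E_{3e}(x_e).$$
This equals $\delta\big[\varphi_e(x_e)-\varphi_e(0)+\lambda\gamma_ex_e-\beta_ex_ex_{e+1}\big]$. The cost is therefore a constant plus $\delta F(x;\lambda)+O(1/G)$, and every optimal plan has $x$ equal to the minimiser of $F$.

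Levels strictly between $0$ and $y_1$ affect only the first period. If $x_1=0$, then $y_1=2G+2R-\delta<2L$ and there is no such level. If $x_1=1$, then $2L<y_1<3L$. Exactly one such level fits, and it is used because it lowers $I_1$. The plan has $3\ell+1+x_1$ orders. □

**Proof of Theorem 6.**

The upper bound is Theorem 3. For the lower bound apply Theorem 5 with $q=2$, $A=\{1\}$, $n=2^m$ and $G=n^{cm^2}$. Take the largest $m$ for which the instance has at most $T$ periods, and append periods without demand. Then $m=\frac12\log T-O(\log\log T)$, and the data have $O(m^3)$ binary digits.

No stability interval contains two consecutive values among $G,\dots,G+R-1$. Hence $\Phi(T)\ge R=2^{m(m-1)}$.

By the proof of Theorem 3, the sub-problem graph of one of the $O(T^3)$ cells has an envelope with $\Omega(R/T^3)$ pieces. This graph has $T+1$ vertices, so the constant in Theorem 2 cannot be lowered. □

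**Proof of Theorem 7.**

The cost of any finite set of levels means the sum of (2) over its consecutive elements.

*Claim.* Let $S$ be the set of levels of an optimal plan for $L$ with $N(L)$ orders. Let $U=\{u_0<\dots<u_r\}\subset[0,D_T]$ have gaps of at least $L$. Suppose that no subset of $U\cup S$ with the same ends as $U$, gaps of at least $L$ and at most $r+2$ elements is cheaper than $U$. Then $S$ has at most $r+1$ elements in $(u_0,u_r]$.

It suffices to show that otherwise we can give $U$ one element more and $S$ one element less, preserving ends and minimum gaps, without increasing the sum of their costs. Since $U$ cannot become cheaper, this would produce an optimal plan with fewer than $N(L)$ orders.

Suppose first that some $(u_{b-1},u_b]$ contains three consecutive elements $v<v'<v''$ of $S$. Move $v'$ from $S$ to $U$. The gaps remain at least $L$, and the saving in $U$ covers the loss in $S$:
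$$(u_b-v')\sum_{u_{b-1}<D_j\le v'}h_j\ \ge\ (v''-v')\sum_{v<D_j\le v'}h_j.$$

We may therefore assume that each such interval contains at most two elements of $S$. If the claim fails, some $(u_0,u_b]$ then contains exactly $b+2$ of them. Merge these with $u_0,\dots,u_b$ into a list
$$u_0=t_1\le t_2\le\dots\le t_{2b+3}=u_b.$$
Give the odd-numbered entries to $U$ and the even-numbered entries to $S$. Two of any three consecutive entries come from the same set, so $t_{l+2}-t_l\ge L$.

Let $y$ be the last element of $S$ that is at most $u_0$. The entry $t_2$ is the smaller of $u_1$ and the old successor of $y$, so $t_2\ge y+L$. Similarly, $t_{2b+2}$ is at least $L$ below the first element of $S$ beyond $u_b$. If there is no such element, then $t_{2b+2}=D_T$. So the new $S$ is admissible.

A value $D_j\in(u_0,u_b]$ is now served, in the two sets together, by the two smallest levels at or above it in the multiset formed by $S$ and $u_0,\dots,u_b$. A value in $(y,u_0]$ is served by $t_2$, which is no higher than before. All other values are unaffected. The sum of the costs does not increase, which proves the claim.

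*The algorithm.* Let $k=\lceil2/\varepsilon\rceil$. The *level graph* has a vertex for each expression $D_i+aL$ with integers $0\le i,a\le T$. It has an arc of cost (2) from $y$ to $y'$ whenever $y'-y\ge L$. On a cell its arcs are fixed and their costs are affine.

For each cell and each pair of vertices, compute by repeated halving the envelope of the paths with at most $k+1$ arcs. By (4), the breakpoints of all these envelopes divide the cells into $T^{O(\log k)}$ points and open intervals. In each part take the least integer of $[1,D_T]$, if there is one. Evaluate $Z$ there by a shortest path computation as in the proof of Theorem 3, and return the best candidate.

*The guarantee.* Let $L$ minimise $Z$, and let $L'\le L$ be the candidate of its part. We may assume that this part is an open interval. By Theorem 1a, an optimal plan for $L$ with $N(L)$ orders is a path from $D_0$ to $D_T$ in the level graph. Cut it into $\lceil N(L)/k\rceil$ stretches of at most $k$ arcs.

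Each stretch is a shortest path at $L$, so its cost touches the corresponding envelope there. That envelope is affine on the whole part, and hence the two coincide on it. At $L'$ the stretch is therefore still shortest among paths with at most $k+1$ arcs.

The levels of optimal plans for $L'$ are also vertices of the level graph. The claim, applied at $L'$ to every stretch, gives
$$N(L')\le N(L)+\lceil N(L)/k\rceil.$$
If $N(L)\ge k$, the right-hand side is at most $(1+\varepsilon)N(L)$. If $N(L)<k$, then $N(L')\le k$. The single stretch is then an optimal plan at $L'$, so $N(L')\le N(L)$. Together with $C(L')\le C(L)$ this proves the theorem. □

**Proof of Theorem 8.**

Fix $k\ge3$. Divide the $v$ variables of a 3-SAT formula into $k$ groups of at most $g=\lceil v/k\rceil$ variables. By Bertrand's postulate there are primes $p_i\in(2^{g+i-1},2^{g+i}]$ for $i=1,\dots,k$. An integer $\lambda$ encodes the assignment in which group $i$ receives the $g$ lowest binary digits of $\lambda\bmod p_i$.

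Put $n=2^{3(g+k)}$, $m=k+1$, $R=n^k$ and $G=n^{cm^2}$. By the Chinese remainder theorem, every assignment is encoded by some $0\le\lambda<R$.

For every three groups, take the instance of Theorem 5 in which $q$ is the product of their primes and $A$ is the set of residues that falsify a clause lying within these groups. Let $\nu=\binom k3(6\cdot2^m+1)$. Concatenate the following segments:

- one period with demand $G+R-1$;
- $\nu+1$ pairs of periods, each period with demand $G-1$ and holding cost $1$;
- the $\binom k3$ instances just described.

Let $V$ be $D_T$ times the sum of all holding costs so far, and put $s=2V$. Then change the holding cost of the last period of every segment to $(2\nu+3)s$.

If $L\ge G+R$, then $I_1\ge1$, so $Z(L)\ge(2\nu+3)s$.

If $L<G+R$, every segment is feasible on its own, so $C(L)\le V$. Optimal plans are integral. They therefore have zero inventory at all segment ends and are optimal on every segment. Two cases remain.

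- For $L<G$, every pair has two orders. Hence $N(L)\ge2\nu+3$.
- For $L=G+\lambda$ with $0\le\lambda<R$, every pair has one order. By Theorem 5, $N(L)=2\nu+2$ if $\lambda$ encodes a satisfying assignment, and $N(L)\ge2\nu+3$ otherwise.

Thus $\min Z\le(2\nu+\frac52)s$ if the formula is satisfiable, and $\min Z\ge(2\nu+3)s$ if it is not. An approximation within $1+\varepsilon_k$, where $\varepsilon_k=1/(4\nu+6)=2^{-\Theta(k)}$, distinguishes the two cases. The length of the instance and the time to construct it are $2^{O(k+v/k)}$.

For small $\varepsilon$ choose the largest $k$ with $\varepsilon_k\ge\varepsilon$, so that $\log(1/\varepsilon)=O(k)$. An algorithm with the stated running time would decide 3-SAT in time $2^{O((c'+1/k)v)}$ as $v\to\infty$, with an absolute implied constant. For small $c'$ and large $k$ this contradicts the hypothesis. □
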